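# Dilation Monte Carlo and the Query Complexity of Heavy-Tailed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse diffusion Monte Carlo handles heavy tails by assuming that the negative curvature of the potential decays like $\|x\|^{2a-2}$. Its guarantee is exponential in a large power of the inverse accuracy $1/\epsilon$. We determine the query complexity of sampling smooth targets under this curvature assumption, up to constants in the exponent and a polynomial prefactor. In high dimension, with second moment $M$, it is $\exp(\Theta(M^a\epsilon^{-a^2/(1+a)}))$ for $a<1/2$ and $\exp(\Theta(M^a\epsilon^{-(a-1/3)}))$ for $a>1/2$. The lower bound holds for every algorithm and rules out polynomial dimension dependence. The upper bound comes from a new sampler that locates the tail of the target by dilating samples from its core. On the same class, Langevin dynamics can need the much longer time $\exp(\Omega(M^a\epsilon^{-a}))$.

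## 1 Introduction

Diffusion-based samplers aim to draw from $p_*\propto e^{-f}$ when isoperimetric inequalities are weak or absent. Huang et al. (2024a) introduced reverse diffusion Monte Carlo (rdMC) with heavy-tailed targets as one of two main applications. Their condition [A4] asks that, for every $r>0$, the function $f+r\|x\|^2$ be convex outside a ball of radius $c_R/r^n$. Their Proposition 2 states a gradient complexity of the form $\mathrm{poly}(d,1/\epsilon)\exp(\epsilon^{-16n})$.

That proposition also assumes that the score is uniformly Lipschitz along the whole Ornstein–Uhlenbeck (OU) process. Later work used this second assumption to remove the exponential. However, it fails for the heavy-tailed example that motivates [A4], as we show in Proposition 2 below. Smoothness of $f$, the second moment bound and [A4] all do hold for that example. This leaves the following question.

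> *How many evaluations of a smooth potential are needed to sample when its nonconvexity decays at infinity?*

Put $a=1-1/(2n)$ and $b=2c_R^{1/n}$, so that the curvature at radius $s$ is at least $-bs^{2a-2}$. All but $\epsilon$ of the mass lies within radius $\sqrt{M/\epsilon}$, and on that ball $f$ can differ from every convex function by order $b(M/\epsilon)^a$. One might expect this quantity to be the logarithm of the complexity, and Langevin dynamics does pay it. The true exponent is smaller:

$$
\Gamma:=bM^a\times
\begin{cases}
\epsilon^{-a^2/(1+a)}, & 0<a<1/2,\\
\epsilon^{-1/6}\log^{2/3}(1/\epsilon), & a=1/2,\\
\epsilon^{-(a-1/3)}, & 1/2<a\le 1.
\end{cases}
\tag{1}
$$

**Contributions.** We prove that the logarithm of the query complexity is of order $d\log(1+\Gamma/d)$, apart from an additive logarithmic term. This is of order $\Gamma$ when $d\ge\Gamma$. For instance, at $a=1/4$ the power of $1/\epsilon$ in the exponent is $1/20$, whereas $16n=32/3$. The endpoint $a=1$ is the class $\nabla^2f\succeq-bI$, where the high-dimensional answer is $\exp(\Theta(bM\epsilon^{-2/3}))$. We also show that the optimal sampler is superpolynomially faster than Langevin dynamics when $\epsilon\to0$ with $d\geq \Gamma$.

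## 2 Preliminaries

We first review related work and then fix the model.

**Langevin-based MCMC.** Vempala and Wibisono (2019) analyze the unadjusted Langevin algorithm (ULA) under a log-Sobolev inequality (LSI). Mousavi-Hosseini et al. (2023) treat heavy tails through weak Poincaré inequalities. Ma et al. (2019) prove an LSI for potentials that are strongly convex outside one ball by extending them convexly into it. Our Lemma 4 repeats such an extension over dyadic scales. Sampling and integration of nearly log-concave functions go back to Applegate and Kannan (1991), and our Lemma 2 is a version of their result.

**Diffusion-based Monte Carlo.** When all OU scores are $L$-Lipschitz, Huang et al. (2024b) obtain quasi-polynomial complexity. He et al. (2025) improve this to $\mathrm{poly}(L,d)\,((Ld+M)/\epsilon^2)^{O(L+1)}$. Our lower bound assumes smoothness only at time zero, so it is consistent with both results.

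**Query lower bounds.** Ge et al. (2018) and Chak (2024) prove exponential lower bounds by hiding a mode. The closest work is He and Zhang (2025), who show that smoothness and a second moment bound alone give complexity $(LM/(d\epsilon))^{\Theta(d)}$. We borrow their idea of hiding a well on a distant plateau. Under [A4], the dimension and width of such a plateau are constrained, and finding this constraint is the main task in both of our bounds.

**Assumptions and notation.** Fix $a\in(0,1]$. We consider $f\in C^2(\mathbb R^d)$ with $e^{-f}$ integrable and satisfying:

- **[A1°]** $\|\nabla^2f\|\le L$.
- **[A2]** $\mathbb E_{p_*}\|X\|^2\le M$.
- **[A4]** For every $s>0$, the function $f+\frac b2s^{2a-2}\|x\|^2$ is convex outside $B(0,s)$.

Here $g$ is *convex outside* $B(0,s)$ if $g(x)\ge g(z)+\langle\nabla g(z),x-z\rangle$ whenever $\|x\|,\|z\|\ge s$. For $C^1$ functions this is equivalent to the definition by convex combinations used by Ma et al. (2019) and Huang et al. (2024a). It is preserved by sums, and it holds if $g$ agrees outside the ball with a convex function on $\mathbb R^d$.

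A query at $x$ returns $(f(x),\nabla f(x))$. Let $Q$ be the infimum of the worst-case expected query count over randomized algorithms whose output is within $\epsilon$ of $p_*$ in total variation (TV) for every $f$ in the class.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a$. Rescaling $x$ preserves $LM$ and $bM^a$. In Section 3 and in the proofs we therefore take $b=1$. We also assume there that $M\ge1$ and $\epsilon\le1/2$, and we write

$$
\kappa(s)=s^{2a-2},\qquad r_0=\sqrt M,\qquad \rho=r_0/\sqrt\epsilon,
$$

$$
G(r)=r\int_r^\infty\frac{\min(u,\rho)^{2a}}{u^2}\,du,\qquad W(r)=\rho^{2a}\,\frac{r_0^2}{r^2}.
\tag{2}
$$

## 3 The Dilation Monte Carlo Approach

### 3.1 The tail is visible from the core

Our algorithm rests on the following fact: almost every point of the tail, once contracted toward the origin, lands near a region of non-negligible mass. Let $D=e^9$.

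**Lemma 1.** *Let $r\in[r_0,\rho]$ and $\lambda\in[r/(2\rho),1/2]$, and let $k\ge CG(r)$ be an integer. Then the set*

$$
A=\{x:\ \|x\|\le r/\lambda,\ \ p_*(B(\lambda x,Dr_0))<e^{-7k}\}
$$

*satisfies $p_*(A)<e^{-k}$.*

The dimension does not appear in this statement.

### 3.2 Dilation vs Langevin dynamics: intuition

Suppose the target has a $k$-dimensional region of width $\sigma$ at distance $\rho$. Approximate convexity joins this region to the bulk by a cone. The width of the cone has doubled by distance $r=\rho r_0/\sigma$, so its cross-section has grown by a factor $2^k$. Since the second moment is bounded, the potential must rise to offset this growth. The available curvature lets it rise only about $G(r)$ above a chord, so $k\lesssim G(r)$. Moreover, a well hidden in the distant region has depth at most about $\kappa(\rho)\sigma^2=W(r)$.

The hardest instances balance $G(r)$ and $W(r)$, which gives (1). Langevin dynamics must also cross a radial barrier of height of order $\rho^{2a}$. Dilation skips this barrier.

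### 3.3 The algorithm

For a ball $B=B(y,\sigma)$, define its *defect* as $\Delta(B)=\sigma^2\kappa(\|y\|+\sigma)$. As in rdMC, the inner loop is ULA on a regularized potential.

**Lemma 2.** *Let $B=B(y,\sigma)$ with $\|y\|+\sigma\lesssim\rho$, and let $\delta\in(0,1/2)$. With $(LM/(\epsilon\delta))^Ce^{C\Delta(B)}$ queries, one can sample from $p_*(\cdot\mid B)$ within TV distance $\delta$. With the same number, one can estimate $\int_Be^{-f}$ to relative error $\delta$ with probability at least $1-\delta$.*

**Algorithm 1: Dilation Monte Carlo**

1. **Input:** a radius $r\in[r_0,\rho]$. Set $k=\lceil C(G(r)+\log(1/\epsilon))\rceil$ and $J=\lceil\log_2(\rho/r)\rceil$.
2. Draw $\lceil e^{8k}\rceil$ independent points $Z_l$ from $p_*(\cdot\mid B(0,(D+1)r))$.
3. List $B(0,r)$. For each $1\le j\le J$ and each $l$, also list $B(2^jZ_l,2^jDr_0)$, unless it is contained in $B(0,2^{j-1}r)$.
4. Replace each listed ball of defect greater than $d$ by a cover with balls of defect at most $4d$.
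5. Choose a listed ball $B$ with probability proportional to $\int_Be^{-f}$, and draw $X\sim p_*(\cdot\mid B)$. **Return** $X$ if $B$ is the first listed ball containing it. Otherwise repeat this step.

Steps 2 and 5 are implemented with Lemma 2. Step 5 is the union sampler of Karp and Luby (1983).

## 4 Analyses and Examples

### 4.1 Overall query complexity

**Theorem 1.** *For each $a\in(0,1]$ there are $c,C>0$ with the following property. If $\epsilon\le c$, $d\ge C$, $LM\ge Cd$ and $C\le bM^a\le LM$, then*

$$
c\,d\log\Big(1+\frac\Gamma d\Big)\ \le\ \log Q\ \le\ C\,d\log\Big(1+\frac\Gamma d\Big)+C\log(LM).
$$

*Algorithm 1 attains the upper bound. The lower bound holds even if $\nabla f(0)=0$ and each query reveals all local information about $f$.*

The conditions on the parameters are mild. Every target in the class has $LM\ge d$. The inequality $bM^a\le LM$ says that, at radius $\sqrt M$, the curvature bound in [A4] is at least as strong as the one in [A1°].

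Taking $a=1$ and $b=L$ recovers the complexity $(LM/(d\epsilon))^{\Theta(d)}$ of He and Zhang (2025). The theorem covers every $n>1/2$. For $n\le1/2$, with $L$ and $c_R$ fixed, the complexity is polynomial (Appendix B.3).

### 4.2 Comparison with Langevin dynamics

**Proposition 1.** *In the setting of Theorem 1, suppose $d\ge\Gamma$. There are a target in the class and an initial law $\nu\le2p_*$ for which the Langevin diffusion needs time at least $L^{-1}\exp(c\,bM^a\epsilon^{-a})$ to reach TV distance $\epsilon$.*

### 4.3 Dimension dependence for heavy-tailed targets

*Example: potentials with sub-linear tails.* Huang et al. (2024a) consider $f(x)=(1+\|x\|^2)^a$ with $0<a<1/2$. This potential satisfies our assumptions with $L=b=1$ and $M\asymp d^{1/a}$. It does not satisfy their assumption on the OU scores.

**Proposition 2.** *For this target, in any dimension, the OU marginals $p_t$ satisfy $\sup_{t,x}\|\nabla^2\log p_t(x)\|=\infty$.*

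For the class with the same parameters as this example, Theorem 1 gives $\log Q\asymp d\log(1/\epsilon)$. Even at the smallest order of the second moment, $M=Cd$, it gives

$$
\log Q\asymp d^{\,a}\,\epsilon^{-a^2/(1+a)}\qquad\text{for large $d$ and }d^{-3}\le\epsilon\le c .
$$

Thus [A1°], [A2] and [A4] do not allow polynomial dimension dependence for rdMC or any other sampler. (In the appendix of Huang et al. (2024a), the exponent of their bound carries a factor $D_{\rm KL}(p_*\|\mathcal N(0,I))^{8n}$, which itself grows with $d$.)

**Conclusion.** Under decaying nonconvexity, the high-dimensional sampling cost is necessarily exponential in a power of $1/\epsilon$. That power is at most $2/3$, and it is below $1/6$ in the sub-linear range $a<1/2$. We have not determined the leading constant in the exponent.

## Appendix A. Proof Sketch

On a segment from the bulk to the tail, the convexity inequality fails by at most $O(G(r))$ at radius $r$ (Lemma 5). The Prékopa–Leindler inequality then shows that contracted pieces of the tail carry substantial mass, so there cannot be many of them. This is in the spirit of Borell's (1974) lemma, and related covering estimates for log-concave measures appear in Giannopoulos et al. (2015). A Johnson–Lindenstrauss-type projection keeps the overlap of the pieces independent of $d$. The result is a list of $e^{O(G(r))}\mathrm{poly}(1/\epsilon)$ balls, where those covering the tail have defect $O(W(r))$.

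For the lower bound, we build the cone of Section 3.2 and offset its volume with a radial potential. We then flatten the potential at distance $\rho$ and hide a well in the cross-section.

## Appendix B. Notations and Discussions

### B.1 Basic estimates

Integration by parts, justified by [A1°] and [A2], gives $\mathbb E\nabla f(X)=0$ and $\mathbb E\langle X,\nabla f(X)\rangle=d$. Hence

$$
\|\nabla f(0)\|\le L\sqrt M,\qquad d=\mathbb E\langle X-\mathbb EX,\nabla f(X)-\nabla f(\mathbb EX)\rangle\le LM.
\tag{3}
$$

Also, [A4] implies $\nabla^2f(x)\succeq-\kappa(\|x\|)I$ for $x\ne0$.

**Lemma 3.** *The function $G$ is nondecreasing, $G(r)/r$ is decreasing, and $\min(r,\rho)^{2a}\le G(r)\le\rho^{2a}$. Moreover,*

$$
G(\theta r)\lesssim\theta^aG(r)\qquad(0<\theta\le1,\ r\le\rho).
\tag{4}
$$

*There is $r_*\in[r_0,\rho]$ with $\Gamma_*:=G(r_*)=W(r_*)$, and $\Gamma_*\asymp\Gamma$.*

*Proof.* The first claims follow from (2) and from $G(r)=\int_1^\infty\min(rv,\rho)^{2a}v^{-2}dv$. For $\lambda\le1$,

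$$
\rho^{-2a}G(\lambda\rho)=\lambda\Big(1+\int_\lambda^1v^{2a-2}dv\Big),\qquad \rho^{-2a}W(\lambda\rho)=\epsilon/\lambda^2 .
$$

The first expression has order $\lambda^{2a}$, $\lambda\log(e/\lambda)$ or $\lambda$ for $a<\frac12$, $a=\frac12$ or $a>\frac12$, respectively. This gives (4).

Since $W(r_0)=\rho^{2a}=G(\rho)$, the two functions cross in $[r_0,\rho]$. In the three cases, $r_*/\rho$ has order $\epsilon^{1/(2+2a)}$, $(\epsilon/\log(1/\epsilon))^{1/3}$ or $\epsilon^{1/3}$. Substituting into $W$ gives (1). ∎

### B.2 Proof of Proposition 2

Suppose the supremum is $L'<\infty$. Since $p_t$ is a rescaling of $u_\sigma=p_**\mathcal N(0,\sigma^2I)$ with $\sigma^2=e^{2t}-1$, we have $\nabla^2\log u_\sigma\preceq L'\sigma^{-2}I$.

Put $\ell=\sigma^{1/(1-a)}$, so that $\ell^{2a}=\ell^2/\sigma^2$. The function $z\mapsto-\ell^{-2a}\log u_\sigma(\ell ze_1)$ has second derivative at least $-L'$. By Laplace's method, as $\sigma\to\infty$ it converges for $z\ge0$ to

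$$
\psi(z)=\tfrac12z^2+\min_{v\ge0}\big(v^{2a}+\tfrac12v^2-zv\big).
$$

Hence $\psi+L'z^2/2$ is convex.

Because $2a<1$, the minimum $z_0=\min_{v>0}(v^{2a-1}+v/2)$ is attained at some $v_0>0$, and $\psi(z_0)=z_0^2/2$. Using $v=v_0$ at $z_0+h$ and $v=0$ at $z_0-h$ gives

$$
-L'h^2\le\psi(z_0+h)+\psi(z_0-h)-2\psi(z_0)\le h^2-hv_0 .
$$

This is false for small $h>0$. ∎

### B.3 The range $n\le1/2$

For $0<n\le1/2$, assumption [A4] holds with the profile $\kappa(s)=b's^{-2}$, where $b'=\max(b,L)$. In the proof of Lemma 4 below, each doubling beyond $s=1$ then adds at most $7b'$ to the error. The proof of Lemma 2 applies to $B(0,\rho)$ with $\Delta=O(b'\log(2\rho))$. For fixed $b'$, the cost is polynomial in $M/\epsilon$.

## Appendix C. Main Proofs

### C.1 Proof of Lemma 1

Suppose $p_*(A)\ge e^{-k}$. Let $X\sim p_*(\cdot\mid A)$, let $Z\sim p_*$, and let $\Pi$ be a $k\times d$ standard Gaussian matrix, all independent. Define

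$$
U_\Pi=\{u:\ \|u\|\le2r_0,\ \|\Pi u\|\le2\sqrt k\,r_0\}.
$$

Markov's inequality gives $\mathbb E\,p_*(U_\Pi)\ge1/2$. So $p_*(U_\Pi)\ge1/4$ with probability at least $1/3$. Fix such a $\Pi$.

Partition $\mathbb R^k$ into cubes $K_i$ of side $r_0$, and set

$$
A_i=\{x\in A:\lambda\Pi x\in K_i\},\qquad \pi_i=\frac{p_*(A_i)}{p_*(A)},\qquad T_i=\{z:\operatorname{dist}(\Pi z,K_i)\le2\sqrt k\,r_0\}.
$$

Then $(1-\lambda)U_\Pi+\lambda A_i\subset T_i$. By Lemmas 5 and 7, and because $\lambda\le1/2$ and $k\ge CG(r)\ge C$ with $C$ large,

$$
p_*(T_i)\ge e^{-O(G(r))}\,p_*(U_\Pi)^{1-\lambda}p_*(A_i)^\lambda\ge e^{-k}\pi_i^{1/2}.
\tag{5}
$$

A ball of radius $t\sqrt k$ in $\mathbb R^k$ has volume at most $(t\sqrt{2\pi e})^k$. If $z\in T_i$, then $K_i\subset B(\Pi z,3\sqrt k\,r_0)$. So each $z$ lies in at most $(3\sqrt{2\pi e})^k\le e^{3k}$ of the sets $T_i$.

Summing (5) now gives $\sum_i\pi_i^{1/2}\le e^{4k}$. By Cauchy–Schwarz, $\sum_i\pi_i^{3/2}\ge e^{-4k}$. Therefore

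$$
\mathbb P\big(\|\Pi(Z-\lambda X)\|\le3\sqrt k\,r_0\ \big|\ \Pi\big)\ge\sum_i\pi_i\,p_*(T_i)\ge e^{-5k}.
$$

The unconditional probability is thus at least $e^{-5k}/3$.

For a fixed $v$ with $\|v\|>Dr_0$, bounding the Gaussian density by its maximum gives

$$
\mathbb P(\|\Pi v\|\le3\sqrt k\,r_0)\le(3\sqrt e/D)^k\le e^{-7k}.
$$

It follows that $\mathbb P(\|Z-\lambda X\|\le Dr_0)\ge e^{-5k}/3-e^{-7k}\ge e^{-7k}$. This contradicts the definition of $A$. ∎

### C.2 Proof of the upper bound in Theorem 1

It suffices to achieve error $O(\epsilon)$, since replacing $\epsilon$ by a constant multiple changes $\Gamma$ by a constant factor.

**Accuracy.** First suppose Step 2 is exact. Take $x$ with $2^{j-1}r<\|x\|\le2^jr$ that lies outside the exceptional set of Lemma 1 for $\lambda=2^{-j}$. The ball $B(2^{-j}x,Dr_0)$ is contained in $B(0,(D+1)r)$ and has mass at least $e^{-7k}$. It therefore contains some $Z_l$, except with probability at most $\exp(-e^k)\le e^{-k}$. When it does, Step 3 lists a ball containing $x$.

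Since $p_*(\|x\|>\rho)\le\epsilon$, the expected uncovered mass is at most $\epsilon+(J+1)e^{-k}\le2\epsilon$. Conditioning $p_*$ on a set changes it in TV by the mass of the complement. Running Step 2 with $\delta=\epsilon e^{-8k}$, and Steps 4 and 5 as in Lemma 6, adds error $O(\epsilon)$.

**Cost.** The two balls centered at the origin have defect $O(r^{2a})=O(G(r))$. Any other ball listed at level $j$ has defect at most

$$
(2^jDr_0)^2\kappa(2^{j-1}r)\lesssim(r_0/r)^2(2^jr)^{2a}\lesssim W(r).
$$

All the balls lie in $B(0,C\rho)$. By Lemmas 2 and 6, the number of queries is at most

$$
(LM/\epsilon)^C\exp\big(CG(r)+Cd\log(1+W(r)/d)\big).
\tag{6}
$$

**Choice of $r$.** For $r\le r_*$, inequality (4) gives

$$
W(r)=\Gamma_*(r_*/r)^2\lesssim\Gamma_*\,(\Gamma_*/G(r))^{2/a}.
\tag{7}
$$

There are three cases.

- If $d\ge\Gamma_*$, take $r=r_*$ in (6).
- If $G(r_0)\le d<\Gamma_*$, choose $r$ with $G(r)=d$. By (7), $W(r)/d\lesssim(\Gamma_*/d)^{1+2/a}$.
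- If $d<G(r_0)$, run only Steps 4 and 5, on the single ball $B(0,\rho)$. Its defect is $W(r_0)$, and (7) gives $W(r_0)/d\lesssim(\Gamma_*/d)^{1+2/a}$.

In each case the cost is $(LM/\epsilon)^C\exp(Cd\log(1+\Gamma/d))$. Finally, $\log(1/\epsilon)\lesssim\log(1+\Gamma)\le d\log(1+\Gamma/d)$, so the power of $1/\epsilon$ is absorbed. ∎

### C.3 Proof of the lower bound in Theorem 1

In this subsection we set $r_0^2=M/C_0$ for a large absolute constant $C_0$, and define $\rho,G,W,r_*,\Gamma_*$ from this $r_0$. We still have $\Gamma_*\asymp\Gamma$. Write $r=r_*$. For a small constant $\eta=\eta(a)$, let

$$
k=\min(d-1,\lfloor\eta\Gamma_*\rfloor).
$$

The hypotheses of the theorem let us assume that $r_0^{2a}$ and $\rho/r_0$ exceed any fixed constant. Write $x=(t,w,y)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$ and $\langle x\rangle=(r_0^2+\|x\|^2)^{1/2}$.

**Step 1: the cone.** Fix a smooth convex $\Psi$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi'=1$ on $[1,\infty)$. Define

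$$
V(x)=k\,\Psi\Big(\sqrt{1+\|w\|^2/r_0^2}-3-t/r\Big)+\frac{d\|y\|^2}{2r_0^2}.
$$

This function is convex, and $\|\nabla^2V\|\lesssim d/r_0^2$.

Let $S(t)=\iint e^{-V}dw\,dy$ and $Y=\int e^{-d\|y\|^2/(2r_0^2)}dy$. The function $S$ is nondecreasing, and

$$
S(t)\le(1+t/r)^kS(0)\qquad(t\ge0).
\tag{8}
$$

To see (8), put $\tau=t/r$ and substitute $w=(1+\tau)w'$. Then use $\sqrt{1+(1+\tau)^2u^2}-\tau\ge\sqrt{1+u^2}$, which holds whenever $\sqrt{1+u^2}\ge3$.

For $0\le t\le r_0$, the first term of $V$ vanishes when $\|w\|\le r_0$ and is always at least $k(\|w\|/r_0-5)$. Also $\int_{20}^\infty ku^{k-1}e^{-k(u-5)}du\le2e^{-10k}$. Together with Markov's inequality in $y$, this shows that at least half of $S(t)$ comes from $\{\|w\|\le20r_0,\ \|y\|\le2r_0\}$. In particular,

$$
S(0)\le2Y\operatorname{vol}_k(B(0,20r_0)).
\tag{9}
$$

**Step 2: offsetting the volume.** For $s\ge r_0$, define

$$
g(s)=\frac{200k}{\Gamma_*}\int_{r_0}^s\frac{G(r+u)}{r+u}\,du,\qquad h(s)=g(s)+5\log(s/r_0).
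$$

Let $\bar f=V+h(\langle x\rangle)$, $Z=\int e^{-\bar f}$ and $s_1=21r_0$. Step 1 gives

$$
Z\ge\tfrac12r_0S(0)e^{-h(s_1)}.
\tag{10}
$$

Since $G(r+u)\ge\Gamma_*$, for $s\ge2s_1$ we have

$$
g(s)-g(s_1)\ge200k\log\Big(1+\frac s{44r}\Big)\ge2k\log\Big(1+\frac{2s}r\Big).
\tag{11}
$$

Combining (8), (10) and (11), for $s\ge2s_1$,

$$
\int_{s\le\langle x\rangle\le2s}e^{-\bar f}\le4sS(2s)e^{-h(s)}\le C_1Z\,(r_0/s)^4\,e^{-(g(s)-g(s_1))/2},
\tag{12}
$$

where $C_1$ is absolute. The middle terms are summable over dyadic $s$, so $Z<\infty$. Summing (12) shows that $e^{-\bar f}/Z$ has second moment $O(r_0^2)$ and gives mass $O(\epsilon^2)$ to $\{\langle x\rangle\ge\rho/8\}$. Both constants are absolute.

By (2), if $\eta$ is small and $r_0$ is large,

$$
|h''(s)|\le(200\eta+5r_0^{-2a})\kappa(s)\le\kappa(s)/3 .
$$

Hence, for each $s>0$, the function $u\mapsto h(\sqrt{r_0^2+u^2})+\kappa(s)u^2/6$ is convex and nondecreasing on $[s,\infty)$. Composing it with $\max(\|x\|,s)$ shows that

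$$
h(\langle x\rangle)+\tfrac16\kappa(s)\|x\|^2\ \text{ is convex outside }B(0,s).
\tag{13}
$$

Lemma 3 also gives $h'\lesssim k/r_0$ and $|h''|\lesssim k/r_0^2$. So $\|\nabla^2\bar f\|\lesssim d/r_0^2$.

**Step 3: the plateau.** Define $H$ by

$$
8\rho\,S(0)(1+4\rho/r)^k\,e^{-H}=\epsilon Z.
\tag{14}
$$

At least half of $Z$ comes from $|t|\le\rho/8$, so (8) gives $H\ge0$. Inequalities (10) and (11), the latter at $s=2\rho$, give

$$
H\le\log(16\epsilon^{-3/2})+g(2\rho)+h(s_1)\le2h(4\rho).
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/2,2]$ and is supported in $[1/4,4]$. Set

$$
f_0=\bar f+\chi(\langle x\rangle/\rho)\,\big(H-h(\langle x\rangle)\big).
$$

By Lemma 3, $\int_0^{5\rho}G(u)u^{-1}du\lesssim\rho^{2a}$. Also $\log(4\rho/r_0)\lesssim(\rho/r_0)^{2a}$. So on $[\rho/4,4\rho]$, each of $H$, $h$, $\rho h'$ and $\rho^2|h''|$ is $O((\eta+r_0^{-2a})\rho^{2a})$. For small $\eta$ and large $r_0$ it follows that

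$$
\|\nabla^2(f_0-\bar f)\|\le\kappa(4\rho)/3.
\tag{15}
$$

Moreover, $e^{-f_0}\le e^{-\bar f}+e^{-V-H}\mathbf 1_{\|x\|\le4\rho}$. By (8) and (14), the last term has integral at most $\epsilon Z$.

**Step 4: the hidden wells.** Put $\sigma=r_0\rho/r\le\rho$, so that $\kappa(\rho)\sigma^2=\Gamma_*$. Put $\theta=(\Gamma_*/k)^{1/3}\ge\eta^{-1/3}\ge16$. A maximal $2\sigma/\theta$-separated set $w_1,\dots,w_N$ in $B(0,\sigma/2)\subset\mathbb R^k$ has $N\ge(\theta/4)^k$.

Take a smooth $\xi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. Define

$$
\xi_i(x)=\xi\big(\theta\|w-w_i\|/\sigma\big)\ \xi\big(4\|(t-\rho,y)\|/\rho\big).
$$

The supports of the $\xi_i$ are disjoint. On each of them, $t\ge3\rho/4$, $\|w\|\le3\sigma/4$ and $\rho/2\le\langle x\rangle\le2\rho$. Therefore $f_0=H+d\|y\|^2/(2r_0^2)$ there.

The set $\{\xi_i=1\}$ contains

$$
\{\|w-w_i\|\le\sigma/(2\theta),\ \ |t-\rho|\le\rho/16,\ \ \|y\|\le2r_0\}.
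$$

Using (9), (14) and $r_0(1+4\rho/r)\le5\sigma$, we get $\int_{\{\xi_i=1\}}e^{-f_0}\ge\epsilon Z\,(C\theta)^{-k}$.

Set $f_i=f_0-m_i\xi_i$, where $m_i>0$ is chosen so that $\int(e^{-f_i}-e^{-f_0})=4\epsilon Z$. The preceding bound gives $m_i\lesssim k\log\theta$. For small $\eta$,

$$
\|\nabla^2(m_i\xi_i)\|\le\frac{Ck\theta^2\log\theta}{\sigma^2}=\frac{C\log\theta}{\theta}\,\kappa(\rho)\le\kappa(4\rho)/3.
\tag{16}
$$

**Step 5: membership in the class.** For $0\le i\le N$, the function $f_i-\bar f$ is supported in $B(0,4\rho)$. By (15) and (16), its Hessian has norm at most $\frac23\kappa(4\rho)$.

- **[A4].** The function $f_i-\bar f+\frac13\kappa(s)\|x\|^2$ is convex on $\mathbb R^d$ if $s\le4\rho$. If $s>4\rho$, it equals a convex quadratic outside $B(0,s)$. Add $V$ and use (13).
- **[A1°].** We have $\|\nabla^2\bar f\|\le L/3$ because $LM\ge Cd$. For small $\epsilon$ we also have $\kappa(4\rho)\le M^{a-1}\le L$.
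- **[A2].** We have $Z/2\le\int e^{-f_i}\le(1+5\epsilon)Z\le2Z$. The mass added to $e^{-\bar f}$ is at most $5\epsilon Z$ and lies in $B(0,4\rho)$. So the second moment is $O(r_0^2+\epsilon\rho^2)=O(r_0^2)$, with an absolute constant that we take as $C_0$.

In addition, $\nabla f_i(0)=0$. For $i\ge1$, the target $p^{(i)}\propto e^{-f_i}$ gives mass at least $2\epsilon$ to $\operatorname{supp}\xi_i$. These targets have polynomial tails, since $h$ grows logarithmically at infinity.

**Step 6: indistinguishability.** Consider a correct algorithm with worst-case expected query count $q$, and run it on $f_0$. Let $E_i$ be the event that it queries or outputs a point of $\operatorname{supp}\xi_i$. The supports are disjoint, so $\sum_i\mathbb P(E_i)\le q+1$.

With the same random seed, the runs on $f_i$ and $f_0$ coincide outside $E_i$. Correctness on $f_i$ therefore requires $\mathbb P(E_i)\ge2\epsilon-\epsilon$. Hence

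$$
q+1\ge\epsilon N\ge\epsilon\,(\Gamma_*/k)^{k/6}\ge\epsilon\exp\big(c\,d\log(1+\Gamma/d)\big).
$$

The quantity $d\log(1+\Gamma/d)$ increases with $d$, and $\Gamma/M^a$ is at least a positive power of $1/\epsilon$. So when $d$ and $M^a$ exceed large constants, the exponent above is at least $2\log(2/\epsilon)$. This proves the lower bound. ∎

### C.4 Proof of Proposition 1

Use the target $p=p^{(1)}$ from Appendix C.3. Since $d\ge\Gamma$, we have $k\asymp\Gamma_*$. As $G(u)/u$ is decreasing, $g(\rho/8)-g(\rho/16)\gtrsim G(2\rho)=\rho^{2a}$. By (12),

$$
p(\rho/8\le\langle x\rangle\le\rho/4)\lesssim\epsilon^2e^{-c\rho^{2a}}.
$$

Let $\nu=p(\cdot\mid\langle x\rangle\le\rho/8)$, so that $\nu\le2p$. Let $\varphi$ rise linearly in $\langle x\rangle$ from $0$ to $1$ across the shell above and be constant on either side.

For the Langevin semigroup $P_t$, the spectral theorem and $(1-e^{-u})^2\le u$ give

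$$
\nu(P_t\varphi)=\nu(P_t\varphi-\varphi)\le2\Big(t\int\|\nabla\varphi\|^2dp\Big)^{1/2}\lesssim\frac{\epsilon\sqrt t}{\rho}\,e^{-c\rho^{2a}/2}.
$$

Since $p(\varphi)\ge2\epsilon$, accuracy $\epsilon$ forces $\nu(P_t\varphi)\ge\epsilon$. Thus $t\gtrsim\rho^2e^{c\rho^{2a}}$. The claim follows from $L\rho^2\ge LM\ge Cd$ and $\rho^{2a}\asymp(M/\epsilon)^a$. ∎

## Appendix D. Important Lemmas

**Lemma 4** (Convex approximation). *Let $f_s=f+\kappa(s)\|x\|^2/2$. For every $s>0$ there is a convex $F_s$ on $\mathbb R^d$ that equals $f_s$ outside $B(0,s)$ and satisfies $\|F_s-f_s\|_\infty\lesssim s^{2a}$.*

*Proof.* If $a=1$ or $\kappa(s)\ge L$, take $F_s=f_s$. Otherwise we construct $F_s$ from $F_{s/2}$. On $B(0,s)$ we have $0\le f_{s/2}-f_s\le2s^{2a}$.

Let $\ell_z$ be the tangent plane of $f_s$ at $z$, and let $E=\sup_{\|z\|\ge s}\ell_z$. Then $E$ is convex, and by [A4] it equals $f_s$ outside $B(0,s)$.

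Inside the ball, only points $z$ on the sphere $\|z\|=s$ matter. Indeed, let $z'$ be the point where the segment from an interior point $x$ to an exterior point $z$ meets the sphere. The affine function $\ell_z-\ell_{z'}$ is nonnegative at $z$ and nonpositive at $z'$, so it is nonpositive at $x$.

For $\|z\|=s$, the tangent plane of $F_{s/2}$ at $z$ is

$$
\ell_z(x)+(\kappa(s/2)-\kappa(s))(\langle z,x\rangle-s^2/2).
$$

Hence $E\le F_{s/2}+5s^{2a}$ on $B(0,s)$.

Define $F_s=\max(E,\,F_{s/2}-3s^{2a})$ inside the ball and $F_s=E$ outside. Near the sphere the maximum equals $E$. So $F_s$ is locally convex on $\mathbb R^d$, and therefore convex. Inside the ball $|F_s-F_{s/2}|\le5s^{2a}$, which gives

$$
\|F_s-f_s\|_\infty\le\|F_{s/2}-f_{s/2}\|_\infty+7s^{2a}.
$$

Summing the geometric series finishes the proof. ∎

**Lemma 5** (Segments from the bulk to the tail). *Let $r\le\rho$, $r/(2\rho)\le\lambda<1$, $\|u\|\le2r$ and $\|v\|\le r/\lambda$. Then*

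$$
f((1-\lambda)u+\lambda v)\le(1-\lambda)f(u)+\lambda f(v)+CG(r).
$$

*Proof.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\kappa(\max(r,t/2))$. Put

$$
\Phi=F_r-\tfrac12\kappa(r)\|x\|^2+\phi(\|x\|).
$$

On $B(0,2r)$ we have $\Phi=F_r$. Outside $B(0,r)$ we have $\Phi=f+\phi(\|x\|)$, whose Hessian is positive semidefinite because $\phi'(t)/t\ge\phi''(t)\ge\kappa(t)$ there. So $\Phi$ is convex.

By Lemma 4, $|\Phi-f-\phi(\|\cdot\|)|\lesssim r^{2a}$. Since $\phi\ge0$, the error in the convexity inequality for $f$ is at most

$$
Cr^{2a}+\phi(2r)+\lambda\phi(r/\lambda)\le Cr^{2a}+r\phi'(2\rho)\lesssim r^{2a}+r\int_r^\rho\kappa\lesssim G(r).\qquad∎
$$

**Proof of Lemma 2.** Write $\Delta=\Delta(B)$ and $u=\|x-y\|/\sigma-1$. Let $\zeta\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\zeta''(v)=\min(v,1)$ for $v\ge0$. Then $\zeta(v)\ge v^2/4-1$ for $v\ge0$.

Choose a large constant $C_2$, then a larger constant $C_3$, and put $\Lambda=C_3(L\rho^2+\Delta)$. By (3), $\Lambda\ge d$. For $\tau\in[0,1]$, define

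$$
U_\tau=\tau f+C_2(\Delta+1)\frac{\|x-y\|^2}{\sigma^2}+\zeta(4\Lambda u),\qquad q_\tau\propto e^{-U_\tau}.
$$

*Sampling from $q_\tau$.* We claim that $U_\tau$ is within $O(\Delta)$ of a $\sigma^{-2}$-strongly convex function.

- If $\|y\|\le4\sigma$, then $\Delta\asymp\sigma^{2a}$, and the claim follows from Lemma 4 with $s=\sigma$.
- If $\|y\|>4\sigma$, then $\nabla^2f\succeq-\kappa(\|y\|/2)I\succeq-C\Delta\sigma^{-2}I$ on $B(y,2\sigma)$. Outside that ball, the last term of $U_\tau$ has Hessian at least $4\Lambda^2\sigma^{-2}I\succeq LI$. So $U_\tau$ is itself $\sigma^{-2}$-strongly convex.

By Lemma 8, $q_\tau$ has LSI constant at least $\sigma^{-2}e^{-C\Delta}$. Also $\|\nabla^2U_\tau\|\lesssim\Lambda^2/\sigma^2$, and $\|\nabla U_\tau(y)\|\le\Lambda/\sigma$ by (3). The LSI therefore bounds the KL divergence of $\mathcal N(y,\sigma^2I)$ from $q_\tau$ by $\Lambda^Ce^{C\Delta}$. By Lemma 9 and Pinsker's inequality, ULA reaches any TV accuracy $\delta'$ in $(\Lambda e^\Delta/\delta')^C$ steps.

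*Restricting to $B$.* Along each ray from $y$, the radial density of $q_\tau$, including the polar Jacobian, has the form $\exp(-\psi(u)-\zeta(4\Lambda u))$. Here $|\psi'(u)|\le\Lambda(1+|u|)$ for $u\ge-1/2$. The integral over $u<0$ is at least $ce^{-\psi(0)}/\Lambda$. The integral over $u>0$ is at most

$$
e^{-\psi(0)}\int_0^\infty e^{1+\Lambda u+\Lambda u^2/2-4\Lambda^2u^2}du\lesssim e^{-\psi(0)}/\Lambda .
$$

Thus $q_\tau(B)\ge c$.

Accept a draw $x$ with probability $\mathbf 1_B(x)\exp\big(C_2(\Delta+1)(\|x-y\|^2/\sigma^2-1)\big)$. For exact draws, the accepted law is proportional to $e^{-\tau f}\mathbf 1_B$, and the acceptance rate is at least $ce^{-C_2(\Delta+1)}$. So $T=O(e^{C_2\Delta}\log(2/\delta))$ trials, each of accuracy $\delta/(2T)$, give TV error at most $\delta$. Taking $\tau=1$ proves the sampling claim.

*Integration.* Let $I_\tau=\int_Be^{-\tau(f-f(y))}$ and $m=\lceil\Lambda\rceil$. The value $I_0$ is known, and $|f-f(y)|\le\Lambda$ on $B$. Each ratio $I_{(j+1)/m}/I_{j/m}$ is the mean of a variable with values in $[1/e,e]$, under a law that we can sample. By Hoeffding's inequality, $(\Lambda/\delta)^C$ samples, each of accuracy $(\delta/\Lambda)^{C'}$, estimate all the ratios to relative error $\delta/(4m)$ with probability at least $1-\delta$. Multiplying the estimates gives the integral. ∎

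**Lemma 6** (Unions of balls). *Suppose $N$ balls lie in $B(0,C\rho)$ and have defect at most $\Delta$. Steps 4 and 5 can be implemented to sample, within TV distance $O(\epsilon)$, from $p_*$ conditioned on a set containing their union. The cost is $(NLM/\epsilon)^C\exp(Cd\log(1+\Delta/d))$ queries.*

*Proof.* Let $B=B(y,\sigma)$ have $\Delta(B)>d$, and put $\theta=(d/\Delta(B))^{1/(2a)}$. Cover $B$ by at most $(3/\theta)^d$ balls $B(y',\theta\sigma)$ with $y'\in B$. Since $\|y'\|+\theta\sigma\ge\theta(\|y\|+\sigma)/2$, each has defect at most $4\theta^{2a}\Delta(B)=4d$.

After Step 4 there are $N'\le N\exp(Cd\log(1+\Delta/d))$ balls. Each has defect at most $4\min(\Delta,d)\lesssim d\log(1+\Delta/d)$.

With exact weights and samples, one trial of Step 5 succeeds with probability at least $1/N'$. Its output is then distributed as $p_*$ conditioned on the union. Stop after $T=\lceil N'\log(1/\epsilon)\rceil$ trials, returning the origin if all fail, and apply Lemma 2 with $\delta=\epsilon/(2N'T)$. The total error is $O(\epsilon)$. ∎

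## Appendix E. Auxiliary Lemmas

**Lemma 7** (Prékopa–Leindler). *Let $0<\lambda<1$, and let $u,v,w\ge0$ be measurable functions on $\mathbb R^d$. If $w((1-\lambda)x+\lambda y)\ge u(x)^{1-\lambda}v(y)^\lambda$ for all $x,y$, then $\int w\ge(\int u)^{1-\lambda}(\int v)^\lambda$.*

**Lemma 8** (Bakry–Émery and Holley–Stroock; see Bakry et al., 2014). *If $\|U-F\|_\infty\le\Delta$ and $F$ is $m$-strongly convex, then $q\propto e^{-U}$ satisfies the LSI with constant $\alpha=me^{-2\Delta}$. That is, $D_{\rm KL}(\nu\|q)\le(2\alpha)^{-1}\mathbb E_\nu\|\nabla\log(\nu/q)\|^2$.*

The case of nonsmooth $F$ follows by mollification.

**Lemma 9** (Vempala and Wibisono, 2019, Theorem 1). *Suppose $q\propto e^{-U}$ has LSI constant $\alpha$ and $\|\nabla^2U\|\le\beta$. For a step size $0<h\le\alpha/(4\beta^2)$, the law $\nu_j$ of the $j$-th ULA iterate satisfies*

$$
D_{\rm KL}(\nu_j\|q)\le e^{-\alpha hj}D_{\rm KL}(\nu_0\|q)+8hd\beta^2/\alpha .
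$$
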